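\documentclass[3p,preprint,12pt]{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\def\R{{\mathbb R}}
\def\J{{\cal J}}
\def\M{{\cal M}}
\def\one{{\bf 1}}
\def\sumi{\sum_{i=1}^n}

\begin{document}
\begin{frontmatter}

\title{On the limits of monotone completion of risk markets: Arbitrary welfare functions and the number of agents they require}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study agents with coherent risk measures who trade the bundles of a partition of $N$ scenarios. Khajepour et al.\ (2025) \cite{KPRZ} showed that total welfare cannot fall when the partition is refined. We prove that no other restriction holds in general: every monotone function on the partitions that vanishes at the trivial partition gives the gains from trade of some economy. Along one sequence of refinements, two agents are enough. For all partitions at once, the number of agents needed in the worst case lies between $B_Ne^{-N-o(N)}$ and $B_N$, where $B_N$ is the number of partitions. Approximating every such function with values in $[0,1]$, to a fixed uniform error below $1/2$, still takes exponentially many agents, while two agents achieve error $1/2$.
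\end{abstract}
\end{frontmatter}

\section{Introduction and background}
\label{sec:intro}

An exchange that lists contracts on uncertain events has to decide which outcomes to distinguish and which to group together. It would be useful to know what can be said about the welfare effects of this choice without knowing the traders. One might hope for diminishing returns to refinement, for example, or for the value of one grouping to be bounded in terms of the values of others.

In general equilibrium, even the direction of the effect is uncertain. Hart \cite{Hart} showed that opening a market can harm everyone. Elul \cite{Elul} and Cass and Citanna \cite{CC} showed that, generically in sufficiently incomplete markets, new assets can move welfare either way. Hara \cite{Hara} showed that suitably designed securities can nevertheless be introduced one at a time without harming anyone. The picture is simpler when agents use the coherent risk measures of Artzner et al.\ \cite{ADEH}, because a competitive risk market then minimizes total risk; see Ralph and Smeers \cite{RS}. Khajepour, Pritchard, Ralph and Zakeri \cite{KPRZ} use this fact to complete a market by splitting bundles of scenarios. Their Theorem~1 says that total welfare is monotone under refinement.

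We ask how far that theorem can be improved. An economy assigns to every partition $J$ of the scenarios the gain from trade $G(J)$ in the market for the bundles of $J$. Which functions $G$ can occur, and with how many agents?

Questions of this form go back to Sonnenschein \cite{Sonn}, Mantel \cite{Mantel} and Debreu \cite{Debreu}. For excess demand, the obvious restrictions are essentially the only ones as soon as there are as many consumers as goods. Functions on partitions have been characterized in the economics of information, by Gilboa and Lehrer \cite{GL} for a single decision maker and by Lehrer and Rosenberg \cite{LR} for zero-sum games. The closest earlier result we know is in \cite{LR}: when only one player is informed, monotonicity is the only restriction on the value of information. That result does not carry over to markets. A game may have arbitrary payoffs and any number of actions, whereas welfare in a risk market is a sum of concave functions, one per agent, tied together only by market clearing.

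We show that monotonicity is also the only restriction in risk markets, but that this requires a very large population. Let $\nu(N)$ be the least $n$ such that every monotone function on the partitions of $N$ scenarios, vanishing at the trivial partition, is the function $G$ of an economy with at most $n$ agents. Our main result is
\begin{equation}
\label{eq:main}
\left(\frac{(1+o(1))\,N}{e^{2}\ln N}\right)^{N}\;\le\;\nu(N)\;\le\;B_N\;\le\;\left(\frac{(1+o(1))\,N}{e\ln N}\right)^{N},
\end{equation}
where the Bell number $B_N$ counts the partitions. The obvious method of assigning one agent to each market is therefore optimal up to a factor $e^{N+o(N)}$. This contrasts with the linear number of consumers in \cite{Debreu}. To our knowledge, neither the characterization nor any bound on $\nu(N)$ has appeared before.

Section~\ref{sec:construction} sets up the model and constructs economies with prescribed welfare. Section~\ref{sec:lower} proves the lower bound in (\ref{eq:main}), which concerns exact realization. Section~\ref{sec:approx} proves an inequality, valid in every economy with $n$ agents, that gives an exponential lower bound for approximate realization. The lower bounds apply to all coherent risk measures, including CVaR. The constructions use polyhedral risk measures that need not be law invariant.

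\section{Welfare Functions of Bundled Markets: construction}
\label{sec:construction}

\subsection{Preliminaries}

Let $S=\{1,\ldots,N\}$, $N\ge2$, be the set of scenarios. The blocks of a partition $J$ of $S$ are its {\em bundles}. The payoffs available in the market $\M_J$ form the space $V_J\subseteq\R^S$ of vectors that are constant on each bundle. We write $J\preceq K$ if $K$ refines $J$, that is, if $V_J\subseteq V_K$. The partition $\{S\}$ is {\em trivial}. For $\emptyset\ne A\subsetneq S$ we write $J_A=\{A,S\setminus A\}$, and $\one_A$ is the indicator vector of $A$.

An {\em economy} consists of agents $i=1,\ldots,n$, each with a loss vector $z_i\in\R^S$ and a coherent risk measure $r_i(x)=\max\{\pi\cdot x:\pi\in D_i\}$. The risk set $D_i$ is a closed convex set of probability vectors. As in \cite{KPRZ}, we assume that the risk sets have a common point. The benefit to agent $i$ of receiving the payoff $w$ is
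$$u_i(w)=r_i(z_i)-r_i(z_i-w).$$
This function is finite and concave, and it satisfies
\begin{equation}
\label{eq:cash}
u_i(0)=0,\qquad u_i(w+c\one_S)=u_i(w)+c\quad(c\in\R).
\end{equation}

\begin{definition}
The {\em welfare function} of the economy is
\begin{equation}
\label{eq:G}
G(J)=\sup\left\{\sumi u_i(w_i):\ w_1,\ldots,w_n\in V_J,\ \sumi w_i=0\right\}.
\end{equation}
A real function $g$ on the partitions of $S$ is {\em admissible} if $g(\{S\})=0$ and $g(J)\le g(K)$ whenever $J\preceq K$.
\end{definition}

Problem (\ref{eq:G}) is the social optimization problem of \cite{KPRZ}, measured from the no-trade position. Its value is finite because the risk sets have a common point. By (\ref{eq:cash}) and Theorem~1 of \cite{KPRZ}, every welfare function is admissible.

For a linear functional $\lambda$ on $V_J$, define the {\em surplus} of agent $i$ by
$$m_i(J,\lambda)=\sup\{u_i(w)-\lambda(w):w\in V_J\}\in[0,\infty],$$
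and let $m(J,\lambda)$ be the vector of the $n$ surpluses. A vector $p\in\R^S$ will also stand for the functional $w\mapsto p\cdot w$. The next lemma is standard convex duality (compare Theorem~3 of \cite{KPRZ}), and its proof is in the appendix.

\begin{lemma}
\label{lem:dual}
For every $J$ we have $G(J)=\min_\lambda\sumi m_i(J,\lambda)$, and the minimum is attained. If $\lambda$ attains it, then for each $i$ there is $\pi_i\in\R^S$ that agrees with $\lambda$ on $V_J$ and satisfies
$$u_i(w)\le m_i(J,\lambda)+\pi_i\cdot w\qquad\hbox{for all }w\in\R^S.$$
\end{lemma}

We call the minimizers the {\em prices} of $\M_J$. By (\ref{eq:cash}), every price has $\lambda(\one_S)=1$. When the supremum in (\ref{eq:G}) is attained, the optimal trades and the prices form exactly the competitive equilibria of $\M_J$. Our lower bounds do not assume attainment.

\subsection{Prescribing welfare}

A {\em menu} is a set of nontrivial partitions whose bundles are all intervals in one common ordering of $S$ that starts with scenario $1$. Any single nontrivial partition forms a menu.

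\begin{theorem}
\label{th:construction}
Let $\J$ be the union of menus $\J_1,\ldots,\J_L$, and let $g:\J\to[0,\infty)$ be any function. There is an economy with $L+1$ agents in which every market has an equilibrium and
\begin{equation}
\label{eq:maxformula}
G(K)=\max\{g(J):J\in\J,\ J\preceq K\}\qquad\hbox{for every partition }K,
\end{equation}
where an empty maximum is $0$. Its risk sets are polytopes containing the uniform distribution.
\end{theorem}

{\bf Interpretation.} One agent wants one unit of insurance. Each partition $J\in\J$ is represented by a contract that provides this unit and can be written only in markets refining $J$. The other agents are insurers, one per menu, and the cheapest available contract is traded.

\begin{proof}[Proof of Theorem \ref{th:construction}.]
We may take the menus to be disjoint. Scaling all losses scales $G$, so we may also assume $g\le1$. Put $c_J=1-g(J)$ for $J\in\J$. Let $\bar c_K\in[0,1]$ be one minus the right side of (\ref{eq:maxformula}).

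Let $\mu$ be the uniform distribution and $v=\one_{\{1\}}-\mu$. For $J\in\J_l$, choose $x_J\in V_J$ whose values decrease strictly from each bundle to the next in the ordering of $\J_l$. Its largest value is at scenario $1$ and it is not constant, so $v\cdot x_J>0$. Rescale it so that $v\cdot x_J=1$.

We claim that for every $K$ and $l$ there is $y_{K,l}\perp V_K$ with
\begin{equation}
\label{eq:farkas}
y_{K,l}\cdot x_J\le c_J-\bar c_K\qquad\hbox{for all }J\in\J_l .
\end{equation}
By Farkas' lemma it suffices to show that $\sum_{J\in\J_l}\alpha_J(c_J-\bar c_K)\ge0$ whenever $\alpha\ge0$ and $\sum_{J\in\J_l}\alpha_Jx_J\in V_K$. Take scenarios $s,s'$ in one bundle of $K$, with $s$ earlier in the ordering. The differences $x_J(s)-x_J(s')$ are nonnegative and their $\alpha$-weighted sum is zero. Hence $s$ and $s'$ share a bundle of $J$ whenever $\alpha_J>0$. Every such $J$ therefore has $J\preceq K$ and $c_J\ge\bar c_K$, which proves the claim.

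Choose $\epsilon\in(0,1]$ so small that the finitely many vectors
$$\pi_{K,l}=\mu+\epsilon(\bar c_Kv+y_{K,l})$$
are nonnegative. They are then probability vectors, since $v$ and $y_{K,l}$ are orthogonal to $\one_S$. Agent $0$ has a loss $z_0$ with $v\cdot z_0=1/\epsilon$, and its risk set is the segment from $\mu$ to $\mu+\epsilon v$. Thus
$$r_0(x)=\mu\cdot x+\epsilon\max(v\cdot x,0).$$
Agent $l\in\{1,\ldots,L\}$ has loss $z_l=0$, and its risk set $D_l$ consists of the probability vectors $\pi$ with
$$(\pi-\mu)\cdot x_J\le\epsilon c_J\qquad\hbox{for all }J\in\J_l .$$
Every risk set contains $\mu$, and total risk before trade is $\mu\cdot z_0+1$.

Fix $K$. The vector $\pi_{K,0}=\mu+\epsilon\bar c_Kv$ belongs to $D_0$, and $\pi_{K,l}\in D_l$ by (\ref{eq:farkas}). All these vectors agree on $V_K$. Any feasible trade in $\M_K$ therefore leaves total risk at least
$$\sum_{l=0}^L\pi_{K,l}\cdot(z_l-w_l)=\pi_{K,0}\cdot z_0=\mu\cdot z_0+\bar c_K .$$
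So $G(K)\le1-\bar c_K$. If the maximum in (\ref{eq:maxformula}) is empty, the zero trade attains this bound. Otherwise let $J\in\J_l$ attain the maximum, and let agent $l$ pay $x_J/\epsilon$ to agent $0$. Their risks become $\mu\cdot(z_0-x_J/\epsilon)$ and at most $\mu\cdot x_J/\epsilon+c_J$, respectively. The gain is at least $1-c_J=1-\bar c_K$. Thus (\ref{eq:maxformula}) holds and the supremum in (\ref{eq:G}) is attained.
\end{proof}

\begin{corollary}
\label{cor:universal}
Every admissible function $g$ is the welfare function of an economy with $B_N$ agents. For any given chain $J_1\preceq J_2\preceq\cdots\preceq J_r$, there is an economy with two agents whose welfare function agrees with $g$ on the chain.
\end{corollary}

\begin{proof}
For the first statement, use one menu for each of the $B_N-1$ nontrivial partitions. For the second, order the bundles of $J_1$, then the bundles of $J_2$ within each of them, and so on down to single scenarios, always putting scenario $1$ first. The nontrivial members of the chain then form one menu. In both cases monotonicity reduces (\ref{eq:maxformula}) to $G(K)=g(K)$ on the partitions in question.
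\end{proof}

In particular, with two agents, the welfare curve of a finite completion process can be any nondecreasing sequence starting from zero. Restrictions appear only when different ways of completing the market are compared.

\medskip
{\bf Example 1.} Take two agents and $N\ge4$. Suppose that for each $h\in\{1,2,3\}$, some trade of the security $\one_{\{h\}}$ yields a gain of at least $\gamma>0$. The same agent is the buyer in two of these trades, say for $h=1,2$. A suitable convex combination of the two is a trade of $\one_{\{1,2\}}$, and by concavity it also gains at least $\gamma$. Hence every economy with two agents satisfies
$$\max\{G(J_{\{1,2\}}),G(J_{\{1,3\}}),G(J_{\{2,3\}})\}\;\ge\;\min_{h=1,2,3}G(J_{\{h\}}).$$
None of these six partitions refines another, so this does not follow from monotonicity.

\section{Welfare Functions of Bundled Markets: the number of agents}
\label{sec:lower}

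We now show that the number of agents in Corollary~\ref{cor:universal} cannot be reduced by much. Let $k\ge4$, $b\ge2$ and $N\ge kb+3$. Put $T=S\setminus\{1,2,3\}$, and fix disjoint sets $T_1,\ldots,T_b\subseteq T$ of size $k$, called {\em classes}. A partition is {\em proper} if no bundle contains two scenarios of the same class. Define
\begin{equation}
\label{eq:hard}
g(J)=\begin{cases}
0&\hbox{if $J$ is one of }\{S\},\ J_{\{1,2\}},\ J_{\{1,3\}},\ J_{\{2,3\}},\\
2&\hbox{if $J$ is proper},\\
1&\hbox{otherwise.}
\end{cases}
\end{equation}
A partition that cuts $T$ into at most three parts is not proper, so the first two cases do not overlap. The first case is closed under coarsening and the second under refinement. Hence $g$ is admissible.

\begin{theorem}
\label{th:lower}
Every economy whose welfare function is (\ref{eq:hard}) has at least $(k!)^{b-1}$ agents.
\end{theorem}

The difficulty is that a trade may involve many agents and that prices may differ from market to market. The argument of Example~1 then has no obvious pair of agents to work with. The three extra scenarios remove this difficulty: we will show that they force one price vector on a large family of markets. It then becomes possible to examine each agent separately.

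\subsection{Prices in markets with equal welfare}

\begin{lemma}
\label{lem:tie}
Suppose that $J\preceq K$ and $G(J)=G(K)$. Every price $\lambda$ of $\M_K$ restricts to a price of $\M_J$, and $m(J,\lambda)=m(K,\lambda)$.
\end{lemma}

\begin{proof}
We have $m_i(J,\lambda)\le m_i(K,\lambda)$ for each $i$. By Lemma~\ref{lem:dual},
$$G(J)\le\sumi m_i(J,\lambda)\le\sumi m_i(K,\lambda)=G(K).$$
All these inequalities must be equalities.
\end{proof}

\begin{lemma}
\label{lem:binary}
Suppose that $G(J_A)>0$ and that $\M_{J_A}$ has two distinct prices, with surplus vectors $m$ and $m'$. Then $m\ne m'$, and there is $c\ne0$ such that the trade $w_i=c(m_i-m_i')\one_A$ is feasible and attains $G(J_A)$.
\end{lemma}

\begin{proof}
A price of this market is determined by $t=\lambda(\one_A)$. By (\ref{eq:cash}), the surplus of agent $i$ is the convex function
$$\phi_i(t)=\sup_{a\in\R}\,\{u_i(a\one_A)-at\}.$$
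Let the two prices be $t\ne t'$. Between them, $\sum_i\phi_i$ is at most $G(J_A)$ by convexity and at least $G(J_A)$ by Lemma~\ref{lem:dual}. Convex functions with a constant sum are affine. So on this interval $\phi_i$ has constant slope $-a_i$, where
$$a_i=\frac{m_i-m_i'}{t'-t},\qquad\sumi a_i=0 .$$
The midpoint $\bar t$ therefore minimizes the convex function $\xi\mapsto\phi_i(\xi)+a_i\xi$ over $\R$. The function $a\mapsto u_i(a\one_A)$ is finite and concave, so it equals its biconjugate \cite[Theorem 12.2]{Rock}. This gives
$$u_i(a_i\one_A)=\inf_{\xi\in\R}\{\phi_i(\xi)+a_i\xi\}=\phi_i(\bar t)+a_i\bar t .$$
Summing over $i$ yields $\sum_iu_i(a_i\one_A)=G(J_A)$. This is positive, so $a\ne0$ and $m\ne m'$.
\end{proof}

Call a partition {\em intermediate} if it has $\{1\}$, $\{2\}$ and $\{3\}$ as bundles and is not proper. The function (\ref{eq:hard}) equals $1$ on all intermediate partitions.

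\begin{lemma}
\label{lem:pin}
Suppose that an economy has the welfare function (\ref{eq:hard}). There are $p\in\R^S$ and $m^*\in\R^n$ with $\sum_im_i^*=1$ such that $m(J,p)=m^*$ for every intermediate $J$.
\end{lemma}

\begin{proof}
The coarsest intermediate partition is $R=\{\{1\},\{2\},\{3\},T\}$. We first show that all prices of $\M_R$ have the same surplus vector. Suppose that two of them have surplus vectors $m\ne m'$. For $h=1,2,3$ we have $G(J_{\{h\}})=1=G(R)$. By Lemma~\ref{lem:tie}, the two prices restrict to prices of $\M_{J_{\{h\}}}$ with surplus vectors $m$ and $m'$, so the restrictions are distinct. By Lemma~\ref{lem:binary}, there is $c_h\ne0$ such that the feasible trade
$$w_i^h=c_h(m_i-m_i')\one_{\{h\}}$$
has total gain $1$. Two of $c_1,c_2,c_3$ have the same sign, say $c_1$ and $c_2$. The convex combination
$$\frac{c_2w_i^1+c_1w_i^2}{c_1+c_2}=\frac{c_1c_2}{c_1+c_2}\,(m_i-m_i')\,\one_{\{1,2\}}$$
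is feasible in $\M_{J_{\{1,2\}}}$, and by concavity its total gain is at least $1$. This contradicts $G(J_{\{1,2\}})=0$.

Let $m^*$ be the common surplus vector in $\M_R$. Its entries sum to $G(R)=1$. By Lemma~\ref{lem:tie}, every price of every intermediate market has surplus vector $m^*$.

Now let $A$ be one of $\{1\},\{2\},\{3\}$ or a nonempty subset of $T$. Then $G(J_A)=1$, and $J_A\preceq J$ for at least one intermediate $J$. For any such $J$, every price $\lambda$ of $\M_J$ restricts to a price of $\M_{J_A}$ with surplus vector $m^*$. By Lemma~\ref{lem:binary}, $\M_{J_A}$ has at most one price with this surplus vector. Hence $\lambda(\one_A)$ depends only on $A$, and not on $J$ or $\lambda$. Denote it by $p(A)$.

Let $A$ and $A'$ be disjoint nonempty subsets of $T$. The nonempty sets among
$$\{1\},\ \{2\},\ \{3\},\ A,\ A',\ T\setminus(A\cup A')$$
form an intermediate partition, because $k\ge4$. Evaluating one of its prices gives $p(A\cup A')=p(A)+p(A')$. So the vector $p$ with entries $p(\{s\})$ satisfies $p\cdot\one_A=p(A)$ for every bundle $A$ of every intermediate partition. It is therefore a price of every intermediate market, and its surplus vector there is $m^*$.
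\end{proof}

\subsection{Counting the agents}

The last step uses the fact that a convex set avoiding some hyperplanes $w(s)=w(s')$ lies in one of the chambers they define. The same fact underlies the lower bound of Dobkin and Lipton \cite{DL} for element distinctness.

\begin{proof}[Proof of Theorem \ref{th:lower}.]
Take $p$ and $m^*$ from Lemma~\ref{lem:pin}, and define the convex sets
$$C_i=\{w\in\R^S:\ u_i(w)-p\cdot w>m_i^*\}.$$
Let $s\ne s'$ belong to the same class. The partition $K$ consisting of $\{s,s'\}$ and singletons is intermediate, so $m_i(K,p)=m_i^*$. Thus $C_i$ does not meet the hyperplane $V_K=\{w:w(s)=w(s')\}$. Since $C_i$ is convex, $w(s)-w(s')$ has the same strict sign throughout $C_i$. Each nonempty $C_i$ therefore determines a ranking of the scenarios within each class.

Consider the partitions that cut $T_1\cup\cdots\cup T_b$ into $k$ bundles, each containing one scenario from every class, and leave all other scenarios as singletons. There are $(k!)^{b-1}$ of them, and all are proper. For any one of them, $J$, Lemma~\ref{lem:dual} gives
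$$\sumi m_i(J,p)\ge G(J)=2>\sumi m_i^* .$$
So for some agent $i$ there is $w\in C_i\cap V_J$. The vector $w$ takes distinct values on the $k$ bundles, since it does so on $T_1$. The bundle with the $j$-th largest value then consists of the $j$-th ranked scenario of each class. Hence $J$ is determined by the rankings of agent $i$. Different partitions thus require different agents.
\end{proof}

\begin{corollary}
\label{cor:asymptotic}
The bounds (\ref{eq:main}) hold as $N\to\infty$. In particular,
$$B_N\,e^{-N-o(N)}\le\nu(N)\le B_N\qquad\hbox{and}\qquad\ln\nu(N)=N\ln N-N\ln\ln N-\Theta(N).$$
\end{corollary}

\begin{proof}
Corollary~\ref{cor:universal} gives $\nu(N)\le B_N$. Since $\sum_NB_Nx^N/N!=\exp(e^x-1)$, we have $B_N\le N!\exp(e^x)x^{-N}$ for every $x>0$. Taking $x=\ln N-\ln\ln N$ gives
$$\ln B_N\le N\ln N-N\ln\ln N-N+o(N).$$
For the lower bound, take $b=\lceil\ln N\rceil$ and $k=\lfloor(N-3)/b\rfloor$. Then $kb=N-O(\ln N)$, $\ln k=\ln N-\ln\ln N+o(1)$ and $k\ln k=N+o(N)$. By Theorem~\ref{th:lower} and $k!\ge(k/e)^k$,
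$$\ln\nu(N)\ge(kb-k)(\ln k-1)=N\ln N-N\ln\ln N-2N+o(N).\qedhere$$
\end{proof}

{\bf Interpretation.} Fix $\delta>0$ and let $n$ be large. Since $\ln\nu(N)\sim N\ln N$, admissibility is the only restriction on the welfare functions of economies with at most $n$ agents if $N\le(1-\delta)\ln n/\ln\ln n$. There are further restrictions if $N\ge(1+\delta)\ln n/\ln\ln n$.

\medskip
{\bf Example 2.} The first two examples of \cite{KPRZ} have $256$ scenarios. Two agents can produce any nondecreasing welfare curve, starting from zero, along the dyadic refinements used there. On the same scenarios, the function (\ref{eq:hard}) with $k=63$ and $b=4$ requires at least $(63!)^3>10^{261}$ agents.

\section{Welfare Functions of Bundled Markets: approximation}
\label{sec:approx}

The proof of Lemma~\ref{lem:pin} relies on exact ties between markets. We now give a restriction that survives perturbations of constant size.

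Let $1\le M\le N/2$. For $e=1,\ldots,M$, let $K_e$ consist of the pair $\{2e-1,2e\}$ and singletons. The market $\M_{K_e}$ is one security short of completeness. For $\sigma\in\{-1,1\}^M$, let $A_\sigma$ be the set with one scenario from each pair, namely $2e-1$ if $\sigma_e=1$ and $2e$ if $\sigma_e=-1$. No $K_e$ refines any $J_{A_\sigma}$, so monotonicity gives no comparison between these two kinds of market.

\begin{theorem}
\label{th:robust}
Every economy with $n\ge2$ agents satisfies
\begin{equation}
\label{eq:law}
\frac1M\sum_{e=1}^MG(K_e)\;\ge\;\left(1-2\sqrt{\frac{\ln n}{M}}\,\right)\min_{\sigma\in\{-1,1\}^M}G(J_{A_\sigma}).
\end{equation}
\end{theorem}

{\bf Interpretation.} In $\M_{K_e}$, agents can disagree only about how to divide probability within pair $e$. When $\ln n$ is small relative to $M$, some bet $A_\sigma$ is nearly uncorrelated with the disagreements of every two agents. Those disagreements cannot account for the gains from trading that bet.

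\begin{proof}[Proof of Theorem \ref{th:robust}.]
Put $\eta=2\sqrt{(\ln n)/M}$. Since $G\ge0$, we may assume $\eta<1$. For each $e$, fix a price of $\M_{K_e}$ and take the vectors $\pi_i^e$ of Lemma~\ref{lem:dual}. They agree on $V_{K_e}$, so there are numbers $\tau_i^e$ with
$$\pi_i^e-\pi_1^e=\tau_i^e\,(\one_{\{2e-1\}}-\one_{\{2e\}}).$$
Summing the inequalities of Lemma~\ref{lem:dual} over the agents gives, for every $\sigma$ and every $a\in\R^n$ with $\sum_ia_i=0$,
\begin{equation}
\label{eq:support}
\sumi u_i(a_i\one_{A_\sigma})\le G(K_e)+\sigma_e\sumi a_i\tau_i^e .
\end{equation}

{\em Choice of the bet.} Write $d_e^{ij}=\tau_i^e-\tau_j^e$. We claim that some $\sigma$ satisfies
\begin{equation}
\label{eq:walk}
\sum_{e:\,|d_e^{ij}|>\xi}\operatorname{sign}(d_e^{ij})\,\sigma_e\le\eta M\qquad\hbox{for all $i\ne j$ and all }\xi\ge0 .
\end{equation}
Choose $\sigma$ uniformly at random. For fixed $i\ne j$, order the indices $e$ by decreasing $|d_e^{ij}|$. The sums in (\ref{eq:walk}) are then partial sums of a simple random walk with at most $M$ steps. By the maximal form of Hoeffding's inequality \cite{Hoeff}, such a walk exceeds $\eta M$ with probability at most $\exp(-\eta^2M/2)=n^{-2}$. There are fewer than $n^2$ ordered pairs $i\ne j$, which proves the claim. Fix such a $\sigma$ and write $A=A_\sigma$.

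{\em Bilateral trades.} Take any nonzero $a$ with $\sum_ia_i=0$, and let $\Gamma=\sum_iu_i(a_i\one_A)$ be its total gain. Call $i$ a buyer if $a_i>0$ and a seller if $a_i<0$. For these agents put $\theta_i=u_i(a_i\one_A)/a_i$. For each buyer $i$ and seller $j$, put
$$q_{ij}=\frac{a_i|a_j|}{\sum_{l:\,a_l>0}a_l},\qquad h_{ij}=\theta_i-\theta_j .$$
Then $\sum_jq_{ij}=a_i$, $\sum_iq_{ij}=|a_j|$ and $\Gamma=\sum_{i,j}q_{ij}h_{ij}$.

Let $E$ be any set of buyer--seller pairs. Let $a'$ be the trade in which $i$ buys $q_{ij}$ units from $j$ for $(i,j)\in E$ only. Each $a_i'$ lies between $0$ and $a_i$, so $u_i(a_i'\one_A)\ge a_i'\theta_i$ by concavity. Applying (\ref{eq:support}) to $a'$ gives
$$\sum_{(i,j)\in E}q_{ij}\,(h_{ij}-\sigma_ed_e^{ij})\le G(K_e).$$
Choosing $E$ to collect the positive terms, we obtain
\begin{equation}
\label{eq:positive}
G(K_e)\ge\sum_{i,j}q_{ij}\,(h_{ij}-\sigma_ed_e^{ij})^+ .
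\end{equation}

{\em Averaging.} For $h>0$ and real $x$ we have $(h-x)^+\ge h-\operatorname{sign}(x)\min(|x|,h)$. Fix $i,j$ and drop them from the notation. If $h>0$, then by (\ref{eq:walk}),
$$\sum_{e=1}^M(h-\sigma_ed_e)^+\ge Mh-\int_0^h\sum_{e:\,|d_e|>\xi}\operatorname{sign}(d_e)\,\sigma_e\;d\xi\ge(1-\eta)Mh .$$
If $h\le0$, the left side is nonnegative and the right side is not positive, so the same bound holds. Averaging (\ref{eq:positive}) over $e$ now gives
$$\frac1M\sum_{e=1}^MG(K_e)\ge(1-\eta)\Gamma .$$
This also holds for $a=0$. By (\ref{eq:cash}), the supremum of $\Gamma$ over $a$ is $G(J_A)$, and (\ref{eq:law}) follows.
\end{proof}

\begin{corollary}
\label{cor:approx}
Let $M=\lfloor N/2\rfloor$. Let $g(K)=1$ if $K$ refines some $J_{A_\sigma}$, and $g(K)=0$ otherwise.
\begin{enumerate}
\item If $0\le\delta<1/2$, every economy with $\max_K|G(K)-g(K)|\le\delta$ has at least $\exp\left((1-2\delta)^2M/4\right)$ agents.
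\item An economy with at most $2^M+1$ agents has $G=g$.
\item One economy with two agents is uniformly within $1/2$ of every admissible function with values in $[0,1]$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first statement, a single agent has $G=0$, so $n\ge2$. Put $\eta=2\sqrt{(\ln n)/M}$. If $\eta<1$, then (\ref{eq:law}) gives $\delta\ge(1-\eta)(1-\delta)$, and hence $\eta\ge1-2\delta$. The same conclusion is immediate if $\eta\ge1$. Solving for $n$ gives the bound.

The second statement is Theorem~\ref{th:construction} with one menu for each $J_{A_\sigma}$.

For the third, take agent $0$ from the proof of Theorem~\ref{th:construction}, with $\epsilon=1$ and $v\cdot z_0=1/2$. Add a risk-neutral agent with risk set $\{\mu\}$. Paying $w$ to agent $0$ yields the total gain $\min(1/2,v\cdot w)$. For every nontrivial $J$, some $w\in V_J$ has $v\cdot w>0$, so $G(J)=1/2$.
\end{proof}

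{\bf Remark.} The results extend to the arbitrary probability spaces of \cite[Section 4]{KPRZ}. Divide the space into $N$ events of positive probability, and consider the markets generated by unions of these events. The proofs of Theorems~\ref{th:lower} and~\ref{th:robust} use only that $G$ is finite and that each $u_i$ is a finite concave function on $\R^S$ satisfying (\ref{eq:cash}). They therefore apply even if losses vary within the events. For Theorem~\ref{th:construction}, use losses and densities that are constant on each event.

\medskip
Two gaps remain. We have not determined whether $\nu(N)=B_Ne^{-o(N)}$. We also do not know whether exponentially many agents suffice to approximate every admissible function with values in $[0,1]$ to a fixed error below $1/2$.

\appendix
\section{Proof of Lemma \ref{lem:dual}}

We use one fact twice. Let $f$ be a concave function on a finite-dimensional space, with values in $(-\infty,\infty]$ and with $f(0)$ finite. Then $f$ is finite everywhere, because $f(x)+f(-x)\le2f(0)$. It therefore has a supergradient at $0$ \cite[Theorem 23.4]{Rock}.

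For any $\lambda$ and any feasible trade,
$$\sumi u_i(w_i)=\sumi\left(u_i(w_i)-\lambda(w_i)\right)\le\sumi m_i(J,\lambda).$$
Hence $G(J)\le\sum_im_i(J,\lambda)$. To obtain equality, define
$$f(x)=\sup\left\{\sumi u_i(w_i):\ w_i\in V_J,\ \sumi w_i=x\right\},\qquad x\in V_J .$$
This function is concave and $f(0)=G(J)$ is finite. If $\lambda$ is a supergradient at $0$, then
$$\sumi m_i(J,\lambda)=\sup_{x\in V_J}\{f(x)-\lambda(x)\}=G(J).$$

Now let $\lambda$ be any minimizer, and define
$$f_i(x)=\sup\{u_i(x+w)-\lambda(w):w\in V_J\},\qquad x\in\R^S .$$
This function is concave and $f_i(0)=m_i(J,\lambda)$ is finite. A supergradient $\pi_i$ at $0$ satisfies
$$u_i(x+w)-\lambda(w)\le m_i(J,\lambda)+\pi_i\cdot x\qquad\hbox{for all }x\in\R^S,\ w\in V_J .$$
Taking $w=0$ gives the inequality in the lemma. Taking $x=-w$ shows that the linear function $\pi_i\cdot w-\lambda(w)$ is bounded above on $V_J$, so it vanishes there. \qed

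\end{document}
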